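# Optimal Prefix Free Codes in Optimal Time for Every Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a list of weights records the order in which Huffman's algorithm consumes leaves and internal nodes. We define a quantity $H(\sigma)$, the cut entropy of a signature $\sigma$, and give a deterministic algorithm that computes an optimal binary prefix free code for $n$ unsorted positive weights of signature $\sigma$ in time $O(n(1+H(\sigma)))$. For every signature, this is optimal in the worst case over the instances of that signature. The lower bound holds for randomized algebraic decision trees of fixed degree that have bounded error on all inputs and pay for writing their output. Our bound implies the bound $O(n(1+\lg\alpha))$ of Barbay, where $\alpha$ is the alternation, and the bound $O(nk)$ of Belal and Elmasry, where $k$ is the number of distinct code lengths. It is strictly finer than any bound in terms of $\alpha$ and the multiset of code lengths: two signatures can agree on both and have complexities $\Theta(n)$ and $\Theta(n\lg n)$.

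**Keywords:** Algebraic Decision Tree, Deferred Data Structure, Entropy, Huffman, Optimal Prefix Free Codes, Signature.

## 1 Introduction

An optimal binary prefix free code for $n\ge2$ positive weights $W[1..n]$ is specified by integer lengths $L[1..n]$ that minimize $\sum_i L[i]W[i]$ subject to Kraft's inequality $\sum_i2^{-L[i]}\le1$. We take these lengths as the output, and ask how much of an unsorted input must be sorted to find them.

### 1.1 Previous works

Huffman's method [10] takes $O(n\lg n)$ time, which is optimal in the worst case over all instances of size $n$. Several results look beyond that worst case.

- Van Leeuwen [15] solves sorted instances in linear time, by merging the list of leaves with the list of internal nodes.
- Belal and Elmasry [5] give the bound $O(nk)$ for unsorted weights whose code has $k$ distinct lengths. They also show that verifying a code takes $\Omega(n\lg n)$ time in the worst case [4].
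- Barbay [2] writes van Leeuwen's merge as a word over $\{E,I\}$, called the *signature*, with $E$ for a leaf and $I$ for an internal node. Its number $\alpha$ of runs of $E$ is the *alternation*. He proves that the worst case over instances of size $n$ and alternation $\alpha$ has complexity $\Theta(n(1+\lg\alpha))$.

| Reference | Time on unsorted input | Parameters |
|---|---|---|
| Huffman [10] | $O(n\lg n)$ | $n$ |
| Belal and Elmasry [5] | $O(nk)$ | $n$ and $k$ |
| Barbay [2] | $O(n(1+\lg\alpha))$ | $n$ and $\alpha$ |
| Here | $O(n(1+H(\sigma)))$ | the whole signature $\sigma$ |

We use four known ideas:

- codes as shortest paths, from Larmore and Przytycka [14];
- the coins of Larmore and Hirschberg [13], recently used for parallel and dynamic Huffman coding by Seddighin and Seddighin [16, 17];
- deferred selection [12] and its entropy analysis [3, 11];
- lower bounds from leading terms of test polynomials, due to Grigoriev, Karpinski, Meyer auf der Heide and Smolensky [9].

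### 1.2 Contributions

The signature determines $\alpha$, $k$, and the entire shape of the Huffman tree. *Can one algorithm be optimal for each signature separately?* We show that it can, using the cut entropy $H(\sigma)\in[0,\lg n]$ defined in Section 3.1.

Our algorithm adds weights, compares them, and multiplies them by powers of two, at unit cost. Its bookkeeping uses integers of $O(\lg n)$ bits. In the lower bound, an algorithm is a probability distribution over decision trees that test signs of polynomials of degree at most $d$ in the weights. Its *cost* is its expected number of tests, plus $n$ for writing the output.

**Theorem 1.** *Let $\sigma$ be the signature of some instance of $n\ge2$ positive weights.*

1. *A single deterministic algorithm, which is not given $\sigma$, computes an optimal binary prefix free code for every unsorted instance of signature $\sigma$ in time $O(n(1+H(\sigma)))$.*
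2. *Fix $d\ge1$. Every randomized algebraic decision tree of degree $d$ that is correct with probability at least $2/3$ on every instance of size $n$ has cost $\Omega(n(1+H(\sigma)))$ on some instance of signature $\sigma$. The constant depends only on $d$.*
3. *If $\sigma$ has alternation $\alpha$ and its code has $k$ distinct lengths, then $H(\sigma)\le2+\lg\alpha$ and $H(\sigma)=O(k)$. For infinitely many $n$, there are two signatures with the same alternation and the same multiset of code lengths, one with $H=O(1)$ and the other with $H\ge\lg n-1$.*

*Proof.* Part 1 follows from Lemmas 5 and 7. Part 2 follows from Lemma 11, because the cost is always at least $n$. Part 3 is Lemmas 12 and 13. ∎

Section 2 describes the algorithm. Section 3 defines the measure and proves both bounds. Section 4 compares the measure with earlier ones.

## 2 Solution

Section 2.1 reduces each step of a recurrence to two candidates. Section 2.2 shows how to locate one of them with little sorting, and Section 2.3 assembles the algorithm.

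### 2.1 General Intuition

Let $w_1\le\dots\le w_n$ be the sorted weights and let $P(p)=w_1+\dots+w_p$. We call the leaf of rank $p$ simply leaf $p$. Van Leeuwen's algorithm lists the nodes as $x_1\le\dots\le x_{2n-1}$, by merging the leaves with the internal nodes $y_i=x_{2i-1}+x_{2i}$. We put leaves first in case of equality. The signature lists the types of $x_1,\dots,x_{2n-1}$.

For $0\le j\le n-1$, *cut* $j$ separates the first $2j$ nodes from the others. Let $i(j)$ be the number of internal nodes before it, and $p(j)=2j-i(j)$ the number of leaves before it. For $j\ge1$ we have $i(j)<j$, and the sum $S(j)$ of the first $2j$ nodes satisfies

$$S(j)=y_1+\dots+y_j=S(i(j))+P(p(j)),\qquad S(0)=0. \tag{1}$$

The *main path* is $m_0=n-1$, $m_{e+1}=i(m_e)$, ending at $m_h=0$. The nodes of depth greater than $e$ are those before cut $m_e$. Hence leaf $p$ has code length $|\{e:p\le p(m_e)\}|$, and the code costs $S(n-1)$. It suffices to find the main path.

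Let $I_p$ be the number of internal nodes before leaf $p$.

**Definition 1.** A *rival assignment* is a nondecreasing function $c$ from $[1..n]$ to the positive integers with $c(p)\in\{I_p,I_p+1\}$. The *rival* of leaf $p$ is $y_{c(p)}$. Leaf $p$ *contests* cut $j$ if $p+c(p)=2j+1$. In that case the *successors* of $j$ are those of $c(p)-1$ and $c(p)$ that are smaller than $j$. An uncontested cut $j\ge1$ has the single successor $i(j)$.

At most one leaf contests a cut $j$. That leaf is $x_{2j}$ or $x_{2j+1}$, so $i(j)=I_p$, and $i(j)$ is always a successor. Moreover,

$$S(j)=\min\{S(j')+P(2j-j') : j'\text{ is a successor of }j\}, \tag{2}$$

and the smallest minimizer is $i(j)$. Indeed, when there are two terms, they differ by $y_{c(p)}-w_p$.

A rival assignment can be obtained without adding any weights. For each $p$ and each *row* $l\ge0$, create a *coin* $(p,l)$ of value $2^lw_p$ and length $2^{-l}$. Order the coins by value, then row, then rank. Lay them end to end, starting at $0$, as left-open intervals. Their total length is $2n$.

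Let $\theta_p$ be the total length of the coins of rows $l\ge1$ before $(p,0)$. Thus $(p,0)$ occupies $(p-1+\theta_p,\,p+\theta_p]$.

**Lemma 1.** $\lfloor\theta_p\rfloor\le I_p\le\lceil\theta_p\rceil$.

*Proof.* Let $\mathrm{rank}(t)$ and $I(t)$ count the leaves and the internal nodes lighter than $t$. Put $\theta(t)=\sum_{l\ge1}2^{-l}\mathrm{rank}(t/2^l)$, so that $\theta_p=\theta(w_p)$ and $I_p=I(w_p)$.

Exactly $\nu=\mathrm{rank}(t/2)+I(t/2)$ nodes are lighter than $t/2$. Two of these sum to less than $t$, and two of the others sum to at least $t$. Hence $\lfloor\nu/2\rfloor\le I(t)\le\lceil\nu/2\rceil$. Also $\theta(t)=(\mathrm{rank}(t/2)+\theta(t/2))/2$, and both $I$ and $\theta$ vanish for $t\le w_1$. Induction on the number of halvings gives $\lfloor\theta(t)\rfloor\le I(t)\le\lceil\theta(t)\rceil$. ∎

So $c(p)=\lfloor\theta_p\rfloor+1$ is a rival assignment. The algorithm uses this one, without computing it in full.

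*Example.* The weights $2,2,3,3,5,8$ have signature $EEEEIEIEIII$ and main path $5,4,2,0$. Since $\theta_6=2$, leaf 6 has rival $y_3=9$ and contests cut 4. Equation (2) reads $S(4)=\min\{S(2)+P(6),S(3)+P(5)\}=\min\{33,34\}$.

Let $\rho_l(u)$ be the fractional number of coins of row $l$ in $(0,u]$. For $0\le u<2n$ put $\varphi(u)=u-\rho_0(u)$. Both $\rho_0$ and $\varphi$ are nondecreasing and 1-Lipschitz. Deleting row 0, halving the values and doubling the lengths reproduces the line of coins. Therefore

$$\rho_{l+1}(u)=\rho_l(2\varphi(u)). \tag{3}$$

Let $z_j$ be the value of the coin covering the point $2j$, and let $z_0=0$. These values also arise in minimax trees [8], where a parent weighs twice its heavier child.

**Lemma 2.** *For the assignment $c(p)=\lfloor\theta_p\rfloor+1$ and every cut $j\ge1$:*

1. *Leaf $p$ contests $j$ if and only if coin $(p,0)$ covers $2j$.*
2. *$|i(j)-\varphi(2j)|<1$, and every integer $i<j$ with $|i-\varphi(2j)|<1$ is a successor of $j$.*
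3. *For every cut $i$, we have $\theta_p\ge i$ if and only if $w_p>2z_i$.*

*Proof.* Both conditions of part 1 say that $\lfloor\theta_p\rfloor=2j-p$. When they hold, $\varphi(2j)=\theta_p$ and $i(j)=I_p$, so part 2 follows from Lemma 1.

If $j$ is uncontested, each leaf has $p+c(p)\le2j$ or $p+c(p)\ge2j+2$. In the first case both the leaf and the coin $(p,0)$ come before the cut, and in the second case both come after it. So $\varphi(2j)=i(j)$.

For part 3, the coins of value below $w_p/2$ form a prefix of the line, of length $2\theta_p$. For $i\ge1$, this prefix reaches $2i$ exactly when $z_i<w_p/2$. The case $i=0$ is trivial. ∎

### 2.2 Deferred Data Structures

Let $B\subseteq[0..n]$ contain $0$ and $n$. It divides the ranks into *blocks* $(a,a']$, where $a<a'$ are consecutive in $B$. Write

$$H(B)=\sum\frac bn\lg\frac nb,$$

where $b$ ranges over the block sizes. Let $N$ be the least power of two greater than $n$.

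**Ranks and partial sums.** We use deferred median splitting [12], with partial sums as in [2]. A *cell of order* $g$, for a power of two $g\le N$, is a set of ranks $(ag,(a+1)g]\cap[1..n]$. To *split* it, partition its weights around the rank $p=ag+g/2$ by linear time selection [6], and record $w_p$ and $P(p)$. Nothing is needed if $p>n$.

A *query* at rank $p$ returns $w_p$ and $P(p)$. It first splits the unsplit cells on the way from the root to the cell with midpoint $p$. These cells contain $p$, and their orders exceed every power of two dividing $p$. Apart from splitting, a query takes constant time.

The next lemma allows queries to miss their targets by a wide margin.

**Lemma 3.** *Fix a constant $C$. If each split cell, of order $g$, contains a rank within distance $C\sqrt{Ng}$ of $B$, then the total splitting time is $O(n(1+H(B)))$.*

*Proof.* A rank at distance $\delta$ from $B$ lies in a split cell of order $g$ only if $\delta\le(C+1)\sqrt{Ng}$. It therefore lies in $O(1+\lg(n/\max(\delta,1)))$ split cells. In a block of size $b$ each distance occurs at most twice, so the block contributes $O(b(1+\lg(n/b)))$. ∎

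**Brackets.** A second structure estimates $\varphi$. Let $L=\lg N+6$. Consider the dyadic intervals $J=[u,u+\Delta)\subseteq[0,2N)$ with $\Delta\ge1/2$ and $u<2n$. *Brackets* for $J$ are numbers $a_l,b_l\in[0,n]$, for $0\le l\le L$, such that

$$a_l\le\rho_l(u)\le\rho_l(u+\Delta)\le b_l,\qquad\sum_{l\le L}2^{-l}(b_l-a_l)\le\tfrac32\Delta .$$

For $[0,2N)$ we take $a_l=0$ and $b_l=n$. Let $M$ be the least power of two with $M\ge L+1$. For an interval of length $\Delta$, define the powers of two

$$g_l=2^{-12}\max\left(\frac{2^l\Delta}{M},\ \frac{(2^l\Delta)^2}{N}\right). \tag{4}$$

The first term limits the number of queries. The second keeps them coarse enough for Lemma 3.

**Lemma 4.** *Brackets for $J$ can be computed from brackets $a_l,b_l$ for its parent in $O(\lg n)$ time, apart from splitting. Each new query is at rank $n$, or at a rank $\lceil s\rceil$ where $s\in(a_l,b_l]$ is a multiple of $g_l$.*

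*Proof.* Divide each $(a_l,b_l]$ into *pieces* at the multiples of $g_l$. There are at most $2(L+1)+3\cdot2^{12}M=O(\lg n)$ pieces.

Identify a number $s$ in row $l$ with the point of the line at which $\rho_l$ reaches $s$. Order the pieces by their right ends $s$. This is the lexicographic order of the triples $(2^lw_{\lceil s\rceil},l,s)$, so it needs one query per piece.

Put $\tau=\Delta/8$. One piece from each row, together with all rows beyond $L$, has total length at most

$$2^{-12}\Delta+\sum_l\min\left(2^{l-12}\Delta^2/N,\ 2^{-l}N\right)+2^{-L}n\ \le\ \left(2^{-12}+\tfrac1{16}+\tfrac1{32}\right)\Delta\ <\ \tau. \tag{5}$$

Here the two geometric sequences in the sum cross at the value $\Delta/64$.

For a prefix $A$ of the ordered pieces, let $a_l(A)$ be the right end of its last piece in row $l$, or $a_l$ if it has none. Put $\mu(A)=\sum_l2^{-l}a_l(A)$. Then $\mu(\emptyset)\le u$, and each piece increases $\mu$ by a positive amount less than $\tau$. Find two prefixes by weighted selection, in time linear in the number of pieces:

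- $A$, the longest with $\mu(A)\le u-\tau$, or the empty prefix if there is none;
- $A'$, the shortest with $\mu(A')\ge u+\Delta$, or the full list if there is none.

In row $l$, the new lower bracket is $a_l(A)$. The new upper bracket is the right end of the first piece of that row outside $A'$, or $b_l$ if there is none. In particular, every upper bracket other than $n$ has already been queried.

Suppose that $A$ contained a piece ending after $u$. It would then contain every piece ending at or before $u$, and (5) would give $\mu(A)>u-\tau$. So the lower brackets are valid. The pieces ending at or before $u+\Delta$ form a prefix with $\mu\le u+\Delta$, which is therefore contained in $A'$. So the upper brackets are valid.

Finally, $\mu(A)\ge u-2\tau$, by maximality or, if $A$ is the full list, by (5). Also $\mu(A')\le u+\Delta+\tau$. Passing from $A'$ to the upper brackets adds less than $\tau$. The new brackets thus have total length at most $\Delta+4\tau=\frac32\Delta$. ∎

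We compute brackets only on demand, and keep them in a table indexed by the $O(n)$ dyadic intervals.

### 2.3 Algorithm "Estimate-Settle-Compare" (ESC)

The procedure $\mathtt{Visit}(j)$ computes $z_j$, $S(j)$ and $i(j)$. It stores them, so that each cut is processed at most once. For $j=0$ all three are zero. For $j\ge1$ it has three phases.

**Estimate.** Obtain brackets for $[2j,2j+\frac12)$, first computing those of its ancestors where necessary. Let $p$ be an integer nearest to $(a_0+b_0)/2$. Set $i=\min(2j-p,\,j-1)$, and reset $p=2j-i$. Call $\mathtt{Visit}(i)$.

**Settle.** There are three cases.

- If $w_p>2z_i$, set $z_j=w_p$. The successors are $i$ and, provided $i+1<j$, also $i+1$.
- If $p<n$ and $w_{p+1}\le2z_i$, set $z_j=w_{p+1}$. The successors are $i-1$ and $i$.
- Otherwise set $z_j=2z_i$. The only successor is $i$.

**Compare.** Visit the other successor if there is one. Obtain $S(j)$ and $i(j)$ from (2).

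ESC calls $\mathtt{Visit}(n-1)$ and follows the main path. Every nonzero rank $p(m_e)$ has been queried, so the weights are already partitioned at these ranks. One pass assigns the code lengths.

**Lemma 5.** *ESC returns an optimal code, and visits only cuts reachable from $n-1$ through successors.*

*Proof.* We use induction on $j$. Since $b_0-a_0\le3/4$, the first value of $p$ is within $7/8$ of $\rho_0(2j)$. By Lemma 2, $\varphi(2j)<i(j)+1\le j$. Taking the minimum with $j-1$ therefore preserves $|i-\varphi(2j)|<1$. So $i$ is a successor, and $|p-\rho_0(2j)|<1$.

Now apply part 3 of Lemma 2 to each case.

In the first case $\theta_p\ge i$, so coin $(p,0)$ ends at or after $2j$. It starts before $2j$ because $\rho_0(2j)>p-1$. Hence leaf $p$ contests $j$, with $c(p)=i+1$.

In the second case $\theta_{p+1}<i$, so coin $(p+1,0)$ starts before $2j$. It ends after $2j$ because $\rho_0(2j)<p+1$. Hence leaf $p+1$ contests $j$, with $c(p+1)=i$.

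In the third case no coin of row 0 covers $2j$, and $\varphi(2j)=i$. By the self-similarity behind (3), the coin covering $2j$ has twice the value of the coin covering $2i$. ∎

## 3 Analysis

### 3.1 Cut Entropy $H(\sigma)$

Definition 1 refers only to the signature, and so does the following measure.

**Definition 2.** Given a signature $\sigma$ and a rival assignment $c$, let $R$ be the set of cuts reachable from $n-1$ through successors. Let $B=\{p(j):j\in R\}$ and $H(\sigma,c)=H(B)$. The *cut entropy* of $\sigma$ is $H(\sigma)=\max_cH(\sigma,c)$.

Since $R$ contains the main path, $H(\sigma)$ is at least the entropy of the partition of the leaves by code length. Call a cut of $R\setminus\{n-1\}$ *extra* if it is not $i(j)$ for any $j\in R\setminus\{0\}$. Let $r$ be the number of extra cuts.

**Lemma 6.** *Exactly $r$ pairs of consecutive elements of $R\setminus\{0\}$ have the same image under $i$. Moreover, $r\lg n\le nH(B)/2+n$.*

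*Proof.* The map $i$ is nondecreasing from $R\setminus\{0\}$ to $R\setminus\{n-1\}$, and these sets have the same size. This gives the first claim. Each such pair encloses only leaves, which form a block of size $b\ge2$. That block contributes $b\lg(n/b)\ge2\lg n-2b$ to $nH(B)$. ∎

### 3.2 Upper Bound

**Lemma 7.** *On an instance of signature $\sigma$, ESC runs in time $O(n(1+H(\sigma)))$.*

*Proof.* Take $R$ and $B$ for the assignment $c(p)=\lfloor\theta_p\rfloor+1$. Initialization, output, and the constant work per visited cut take $O(n)$ time. It remains to bound the splitting and the computation of brackets.

*Splitting.* We check the hypothesis of Lemma 3. The queries of Settle and Compare are within distance 2 of $p(j)\in B$, and $n\in B$.

For the other queries, fix $j\in R$. Put $u_0=2j$, $u_{l+1}=2\varphi(u_l)$, $j_0=j$ and $j_{l+1}=i(j_l)$. All $j_l$ lie in $R$. Lemma 2 gives $|u_{l+1}-2j_{l+1}|\le2|u_l-2j_l|+2$, and hence $|u_l-2j_l|\le2^{l+1}-2$. By (3),

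$$|\rho_l(2j)-p(j_l)|=|\rho_0(u_l)-p(j_l)|\le2^{l+1}-1 .$$

Consider the computation of brackets for an interval of length $\Delta\ge1/2$ containing $2j$. In row $l$, the parent's bracket contains $\rho_l(2j)$ and has width at most $3\cdot2^l\Delta$. A new query for that row is therefore within $7\cdot2^l\Delta$ of $B$. It splits only cells of order $g>g_l$, and for these (4) gives $2^l\Delta\le64\sqrt{Ng}$. So Lemma 3 applies.

*Brackets.* The cuts of $R$ divide the nodes other than the root into *spans*. Charge $\lg(2n/\delta)$ to each node in a span of size $\delta$, and let $Z$ be the total charge. The leaves receive at most $nH(B)+n$.

Suppose that an internal node lies in the span between $j$ and $j'$. Its children lie between the cuts $i(j),i(j')\in R$, so their span is at most twice as large. Its charge thus exceeds that of either child by at most 1. The internal nodes therefore receive at most $Z/2+n$, and

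$$Z\le2nH(B)+4n .$$

The dyadic intervals of length $\Delta$ that contain a point $2j$ with $j\in R$ lie within distance $\Delta$ of these points. So there are at most $2+\sum_\delta\min(2,\delta/\Delta)$ of them, where the sum is over the spans. Summing over $\Delta$, we compute brackets for $O(\lg n+\sum_\delta(1+\lg\delta))$ intervals.

Each interval takes $O(\lg n)$ time. Treating $\delta\le\sqrt n$ and $\delta>\sqrt n$ separately shows that $(1+\lg\delta)\lg n=O(\delta(1+\lg(2n/\delta)))$. The total time is $O(n+Z)$. ∎

### 3.3 Lower Bound

Fix any signature $\sigma$ and any rival assignment $c$. Counting outputs is not enough, because many blocks can receive the same code length. Instead, we make one leaf almost tie with its rival for each extra cut. Each near tie gives a competing code. To exclude that code, the decision tree must reveal which weights lie below the rival.

From now on, regard each node of the tree of signature $\sigma$ as a linear form in $(w_1,\dots,w_n)$, namely the sum of the leaves below it. Let

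$$K=\{w:0\le x_1\le\dots\le x_{2n-1}\}.$$

*Gap* $a$ consists of the leaves between $y_a$ and $y_{a+1}$, and gap 0 of the leaves before $y_1$.

**Ties.** List the extra cuts as $s_1>\dots>s_r$. For each $t$, choose a cut $j_t\in R$ with successor $s_t$. Let $q_t$ be the leaf contesting $j_t$, and let $Y_t$ be its rival. There are two kinds of tie.

- Tie $t$ is *left* if $s_t=i(j_t)-1$. Then $Y_t$ precedes leaf $q_t$, and we put $\ell_t=w_{q_t}-Y_t$.
- Tie $t$ is *right* if $s_t=i(j_t)+1$. Then $Y_t$ follows leaf $q_t$, and we put $\ell_t=Y_t-w_{q_t}$.

In both cases $\ell_t\ge0$ on $K$, and

$$S(s_t)=S(i(j_t))\pm Y_t,\qquad S(s_t)+P(2j_t-s_t)=S(j_t)+\ell_t. \tag{6}$$

*Segment* $t$ consists of $Y_t$, leaf $q_t$, and the nodes between them. Its leaves form an initial or final part of gap $i(j_t)$. Since $c$ is nondecreasing, they all have rival $Y_t$. The children of $Y_t$ precede the segment; for a right tie this follows from $s_t<j_t$.

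The indices $c(q_t)\in\{s_t,s_t+1\}$ strictly decrease with $t$. Indeed, equality for $t<t'$ would force $s_{t'}=i(j_t)$, which is not extra. So the segments are disjoint, and segment $t$ precedes segments $1,\dots,t-1$.

Let $\Phi_t=K\cap\{\ell_1=\dots=\ell_t=0\}$, and let $\Lambda_t$ be its linear span. Ties can force further equalities higher in the tree. To describe them, define the *glued* pairs at stage $t$ as the least family of pairs of consecutive nodes satisfying two rules.

- **(G1)** Consecutive nodes within any of the segments $1,\dots,t$ are glued.
- **(G2)** If the three consecutive pairs among the children of $y_a$ and $y_{a+1}$ are glued, then so are all consecutive pairs from $y_a$ to $y_{a+1}$. We then call gap $a$ *closed*.

Glued nodes are equal on $\Phi_t$. A leaf is *bound* if it lies in one of the first $t$ segments or in a closed gap, and *free* otherwise.

For $t\ge1$, the earliest glued pair must come from (G1), so it begins segment $t$. Hence all leaves before segment $t$ are free, and the gap containing the leaves of segment $t$ is not closed. Define a subspace $\Lambda'_t$ by the following equations.

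- **(E1)** Each leaf of a segment $t'<t$ equals $Y_{t'}$.
- **(E2)** Each leaf of segment $t$ equals $w_{q_t}$.
- **(E3)** Each other leaf of a closed gap $a$ equals $y_{a+1}$ if tie $t$ is left, and $y_a$ if tie $t$ is right.

**Lemma 8.** *The set $\Phi_r$ contains a positive vector, and*

$$\Lambda_r\subset\Lambda'_r\subseteq\Lambda_{r-1}\subset\dots\subset\Lambda'_1\subseteq\Lambda_0=\mathbb R^n .$$

*Each of these spaces is spanned by vectors of $K$. For $t\ge1$ we have $\Lambda_t=\Lambda'_t\cap\{\ell_t=0\}$, and the free leaves together with $w_{q_t}$ are coordinates on $\Lambda'_t$.*

*Proof.* We build points of $K$ by assigning the leaves from left to right. While the nodes are positive and nondecreasing, $y_{a+1}$ is at least $y_a$ and exceeds its own children. To stay in $K$, it therefore suffices that each leaf of gap $a$ be at least the preceding node, and at most $y_{a+1}$ if $y_{a+1}$ is already determined.

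First set $w_1=1$. Give each leaf of a segment the value of its rival, and each other leaf the value of the preceding node. This is a positive point of $\Phi_r$.

At this point the children of $y_{a+1}$, for a closed gap $a$, equal $y_a/2$, so they precede $y_a$. Thus (E1) and (E3) express each of their leaves through earlier leaves. This proves the claim about coordinates. Also $\Phi_t\subseteq\Lambda'_t\cap\{\ell_t=0\}$, and the free leaves are coordinates on the latter space.

Next give the bound leaves the values forced on $\Phi_t$. Choose each free leaf strictly above the preceding node, and strictly below $y_{a+1}$ when that is determined. By induction along the list, unglued consecutive nodes get distinct values. Hence $y_a<y_{a+1}$ in every gap $a\ge1$ that is not closed, and there is always room for the next free leaf. These choices fill a nonempty open set of free coordinates. So $\Lambda_t=\Lambda'_t\cap\{\ell_t=0\}$, and likewise $\Lambda_0=\mathbb R^n$.

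Finally, repeat the last construction up to segment $t$. Give the leaves of that segment a common value, chosen as for a free leaf. Give each later leaf the value prescribed by (E1) or (E3), or the value of the preceding node if it is free. In each later gap $a$, the leaves equal to $y_a$ precede those set to $y_{a+1}$, so we stay in $K$. This point lies in $\Lambda'_t\cap\Phi_{t-1}$ and has $\ell_t>0$. Together with $\Lambda_t$ it spans $\Lambda'_t$. ∎

**Permutations.** Let $\Pi$ be the set of bijections from ranks to input positions that are increasing on each block of $B$. Since $n!\ge(n/\mathrm e)^n$ and $b!\le b^b$,

$$\lg|\Pi|\ge nH(B)-2n. \tag{7}$$

The input $\pi w$ holds $w_p$ at position $\pi(p)$. For a linear form $F$, define $F^\pi$ by $F^\pi(\pi w)=F(w)$. Two permutations *share* $F$ if $F^\pi=F^{\pi'}$. The forms that they share make up a vector space.

The *parity vector* of $\pi$ records, for each input position, the parity of the index of its block. Write $\pi\sim_t\pi'$ if the two permutations have the same parity vector and share $S(n-1),Y_1,\dots,Y_t$. Let $[\pi]_t$ be the class of $\pi$.

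**Lemma 9.** *The classes of $\sim_r$ are singletons. If $\pi\sim_{t-1}\pi'$, then $\pi$ and $\pi'$ share every linear form vanishing on $\Lambda'_t$. If in addition $\ell_t^\pi$ and $\ell_t^{\pi'}$ are proportional on $\pi\Lambda'_t=\pi'\Lambda'_t$, then $\pi\sim_t\pi'$.*

*Proof.* The support of $S(j)$ is $[1..p(j)]$. So if $S(j)$ is shared, then $P(p(j))$ is shared, and by (1) so is $S(i(j))$. With (6), downward induction shows that $\pi\sim_r\pi'$ makes $S(j)$ shared for all $j\in R$. Each block then has the same image under both permutations, so $\pi=\pi'$.

Now let $\pi\sim_{t-1}\pi'$. The same induction shows that $S(j)$ is shared for every $j\in R$ with $j>s_t$, and for $j=i(j_t)$. This covers all $j\ge i(j_t)$ in $R$, except possibly $s_t$.

Hence each block beyond $p(i(j_t))$ has the same image under both permutations, except possibly for two adjacent blocks whose union has the same image. The parity vector separates those two. Both permutations are increasing on blocks, so every leaf in or after segment $t$ is shared. In particular, the equations (E1) and (E2) are shared.

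For (E3), suppose that tie $t$ is left. We show by induction along the list that every node glued to its predecessor is shared.

- If it is a leaf, it lies in or after segment $t$.
- If it is internal and glued by (G1), it ends a segment. Since $Y_t$ begins its segment, the node is some $Y_{t'}$ with $t'<t$.
- If it is internal and glued by (G2), both its children are glued to their predecessors, and are shared by induction.

So $y_{a+1}$ is shared for every closed gap $a$. If tie $t$ is right, the same induction applies to nodes glued to the next node, and shows that $y_a$ is shared. Thus all equations of $\Lambda'_t$ are shared.

For the last claim, the bound leaves have the same positions under both permutations. So the free leaves occupy the same set of positions. Use these positions and $\pi(q_t)=\pi'(q_t)$ as coordinates on $\pi\Lambda'_t$. The form $Y_t$ is a sum of free leaves. Comparing coefficients at $\pi(q_t)$ shows that the factor of proportionality is 1, and then $Y_t^\pi=Y_t^{\pi'}$. ∎

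**Hard instances.** By Lemma 8, there is a basis $v_1,\dots,v_n\in K$, with $v_1$ positive, such that each $\Lambda_t$ and each $\Lambda'_t$ is spanned by a prefix of the basis. Let $\xi_1,\dots,\xi_n$ be the coordinates in this basis, and let $\nu_t=\dim\Lambda'_t\ge2$. On $\Lambda'_t$, the form $\xi_{\nu_t}$ is a positive multiple of $\ell_t$. For small $\eta>0$ put

$$w^0=\sum_{\nu=1}^n\eta^{(d+1)^\nu}v_\nu .$$

For $1\le t\le r$, let $w^t$ be the same vector with the coefficient of $v_{\nu_t}$ negated.

**Lemma 10.** *For all small enough $\eta$, the vectors $w^0,\dots,w^r$ are positive. The instance $w^0$ has signature $\sigma$ and a unique optimal vector of code lengths. This vector is not optimal for any of $w^1,\dots,w^r$.*

*Proof.* The vectors are positive because the term in $v_1$ dominates. The point $w^0$ is interior to $K$, so its nodes strictly increase and its signature is $\sigma$. Near $w^0$ the optimal cost is the linear form $S(n-1)$. The cost of any code is a linear form that is at least $S(n-1)$ near $w^0$. If the two agree at $w^0$, they are identical. This proves uniqueness.

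Given $t$, there is a path of cuts from $n-1$ to $0$ that uses the step $j_t\to s_t$, and otherwise only steps $j\to i(j)$ and steps $j_{t'}\to s_{t'}$ with $t'<t$. If its $e$-th step is $j\to j'$, put $p_e=2j-j'\in[0..n]$. Telescoping gives $\sum_e2^{-e}p_e=n-1$.

Give leaf $p$ the length $\lambda_p=|\{e:p\le p_e\}|$. Then $1-2^{-\lambda_p}\ge\sum_{e:\,p\le p_e}2^{-e}$, and summing over $p$ yields Kraft's inequality. By (1) and (6), this code has cost

$$\sum_eP(p_e)=S(n-1)+\ell_t+(\text{a sum of some }\ell_{t'}\text{ with }t'<t).$$

At $w^t$, the form $\ell_t$ is negative and of order $\eta^{(d+1)^{\nu_t}}$. Each $\ell_{t'}$ with $t'<t$ vanishes on $\Lambda'_t$, so it is negligible in comparison. The new code therefore costs less than $S(n-1)$. ∎

**Lemma 11.** *Fix $d$. A randomized algebraic decision tree of degree $d$, correct with probability at least $2/3$ on every instance of size $n$, makes at least $\gamma nH(\sigma,c)-O(n)$ tests in expectation on some instance of signature $\sigma$. Here $\gamma>0$ is a constant.*

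*Proof.* Let $T$ be the supremum of its expected number of tests over instances of signature $\sigma$. Run it three times and keep the cheapest valid code. This adds at most two linear tests and reduces the error to $1/27$. Put $D=\lceil6T+4\rceil$. We may assume that $n$ is large and that $D\le n\lg n$.

*Choice of $\eta$.* Write a nonzero test polynomial in the coordinates $\xi^\pi$. At $\pi w^t$ its monomials have distinct orders in $\eta$, because their degrees are at most $d$. The *leading* monomial has the least exponent of $\xi_n$, then the least exponent of $\xi_{n-1}$, and so on.

A deterministic tree has finitely many tests within depth $D$. For small enough $\eta$, the sign of each such test at each $\pi w^t$ is that of its leading term. Call the tree *regular* when this holds. Fix $\eta$ so that Lemma 10 applies and the random tree is regular with probability at least $0.99$.

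*Choice of a tree.* Put $\beta_t(\pi)=\lg(|[\pi]_{t-1}|/|[\pi]_t|)$, so that $\sum_t\beta_t(\pi)\le\lg|\Pi|$. Call $\pi$ *good* for a regular tree if both of the following hold:

- on $\pi w^0$, the tree answers correctly within $D$ tests;
- the sum of $\beta_t(\pi)$, over those $t$ for which the tree errs on $\pi w^t$, is at most $\frac15\lg|\Pi|$.

By Markov's inequality, for each $\pi$ the probability that the tree is irregular or $\pi$ is not good is at most $0.01+\frac12+\frac1{27}+\frac5{27}<\frac34$. Fix a regular tree with at least $|\Pi|/4$ good permutations.

*What a path reveals.* Let $\pi$ be good, and consider the path followed by $\pi w^0$. For each nonzero test $Q$ on it, and for $\nu=n,n-1,\dots,\nu_t+1$ in turn, divide out the highest power of $\xi^\pi_\nu$ and then restrict to $\xi^\pi_\nu=0$. The result is a nonzero polynomial $Q^*$ of degree at most $d$ on $\pi\Lambda'_t$. The forms $\xi_\nu$ used here vanish on $\Lambda'_t$. By Lemma 9, $Q^*$ therefore depends only on $Q$ and $[\pi]_{t-1}$.

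Suppose that the tree is also correct on $\pi w^t$. By Lemma 10, some test on the path changes sign between $\pi w^0$ and $\pi w^t$. Its leading monomial must contain $\xi_{\nu_t}$, which means that $\ell_t^\pi$ divides $Q^*$.

The polynomials $Q^*$ have at most $dD$ linear factors in total, up to scaling. By Lemma 9, each factor corresponds to at most one class of $\sim_t$ inside $[\pi]_{t-1}$. So $[\pi]_t$ belongs to a list of at most $dD$ classes, determined by the path and $[\pi]_{t-1}$.

*Counting.* Guess a permutation as follows. Choose uniformly a parity vector and one of the at most $3^D$ paths that end within depth $D$. For the path of a good $\pi$, the output is $S(n-1)^\pi$, so correct choices determine $[\pi]_0$. Then, for $t=1,\dots,r$, flip a fair coin. On heads, choose uniformly from the list above. On tails, take the $\sim_t$ class of a uniformly random member of the current class. Abort if a choice is impossible.

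Step $t$ succeeds with probability at least $1/(2dD)$ if the tree is correct on $\pi w^t$, and at least $2^{-\beta_t(\pi)}/2$ in any case. Each good $\pi$ is therefore guessed with probability at least $3^{-D}2^{-n}(2dD)^{-r}|\Pi|^{-1/5}$. These probabilities sum to at most 1, so

$$\tfrac45\lg|\Pi|-2\ \le\ D\lg3+n+r\lg(2dD).$$

For large $n$ we have $\lg(2dD)\le\frac65\lg n$. By Lemma 6, the last term is then at most $\frac35nH(B)+\frac65n$. With (7), this gives $D\lg3\ge\frac15nH(B)-O(n)$. ∎

## 4 Discussion

### 4.1 Relation to previous work on optimal prefix free codes

We first recover the bounds of Barbay [2] and of Belal and Elmasry [5].

**Lemma 12.** *$H(\sigma)\le2+\lg\alpha$ and $H(\sigma)=O(k)$.*

*Proof.* Fix a rival assignment. In both cases we bound the number of blocks.

There are $\alpha$ nonempty gaps, and each holds the leaves of at most two segments, so $r\le2\alpha$. By Lemma 6, at most $\alpha+r$ cuts $j\in R\setminus\{0\}$ have a nonempty gap $i(j)$. For the other cuts of $R\setminus\{0\}$, the rank $p(j)$ ends one of the $\alpha$ runs of leaves. Hence there are at most $4\alpha$ blocks.

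A successor of a cut $j\le m_e$ is at most $m_{e+1}+1$. A path of successors therefore has at most two cuts in each range $(m_{e+1},m_e]$. Such a cut is contested only if depth $e$ or $e+1$ holds a leaf. Each path thus has at most $4k$ contested cuts, and there are at most $16^k$ paths from $n-1$ to $0$. If depth $e+1$ holds no leaf, then $p(j)=p(m_e)$ throughout the range. So there are at most $k+2k\cdot16^k$ blocks. ∎

Even the alternation and the full multiset of code lengths together do not determine the complexity.

**Lemma 13.** *For all large $\kappa$ there are signatures $\sigma_1$ and $\sigma_2$ with $n=4\kappa+1$ leaves, alternation $2\kappa$, and the same multiset of code lengths, such that $H(\sigma_1)\ge\lg n-1$ and $H(\sigma_2)=O(1)$. Their code has $k=O(\lg n)$ distinct lengths, and its partition of the leaves by length has entropy $O(1)$.*

*Proof.* A word with $n$ letters $E$ and $n-1$ letters $I$ is a signature whenever, for all $i$, its $i$-th $I$ comes after position $2i$. The construction for $\Lambda_0$ in Lemma 8 realizes it. In particular,

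$$\sigma_1=E^{\kappa+1}(EEIIEII)^\kappa$$

is a signature, of alternation $2\kappa$.

Take $c(p)=I_p+1$, and let $1\le s\le n-2$. If some cut $j$ separates $y_s$ from $y_{s+1}$, then $s=i(j)$. Otherwise these nodes are $x_{2j+1}$ and $x_{2j+2}$ for some $j>s$. As $\sigma_1$ does not contain $III$, the node $x_{2j}$ is a leaf. It contests $j$ and has rival $y_s$. In both cases $s$ is a successor of a larger cut. So all cuts are reachable, all blocks have size at most 2, and $H(\sigma_1)\ge\lg n-1$.

Let $N_e$ count the nodes of depth at most $e$. Then $N_{e+1}$ is one plus twice the number of letters $I$ among the last $N_e$ letters. In every suffix of the periodic part, at least $4/7$ of the letters are $I$. Hence $N_{e+1}\ge\frac87N_e$ for $e\le h-2$. So $h=O(\lg n)$, and depth $e$ holds $O(n(7/8)^{h-e})$ leaves. The partition by code length therefore has entropy $O(1)$.

Obtain $\sigma_2$ by permuting the letters within each depth, so that:

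- depth 1 reads $IE$;
- depths $2,\dots,h-2$ begin and end with $I$;
- depth $h-1$ ends with $I$.

This is possible because depth 2 reads $II$, and any four consecutive letters of the periodic part contain at least two letters $I$. Any such rearrangement is a signature with the same code lengths.

Within a depth, we may keep the leaves together or spread them over more and more of the slots between consecutive letters $I$. Every factor of the periodic part has at least as many letters $I$ as $E$, up to an additive constant. So every alternation between $O(h)$ and $3\kappa-O(h)$ is attainable, including $2\kappa$.

In $\sigma_2$ no leaf is adjacent to the cuts $m_1,\dots,m_{h-2}$, so they are uncontested under every assignment. The only successor of $m_0=n-1$ is $n-2$, and the successors of $m_{h-1}$ lie in $\{0,1\}$. Hence $R$ consists of the main path and possibly cut 1. This adds at most one boundary to the partition by code length, so $H(\sigma_2)=O(1)$. ∎

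On instances of signature $\sigma_2$, ESC takes linear time. In the model of Theorem 1, any worst-case bound that depends only on the alternation and the multiset of code lengths must be $\Omega(n\lg n)$ on those instances, because it also covers $\sigma_1$.

Barbay [2] asks whether the complexity can be bounded by the entropy of the code lengths. The signature $\sigma_1$ shows that it cannot in this model, even with randomization and bounded error. It likewise excludes a bound of $O(n\lg k)$. The closest earlier negative result is the $\Omega(n\lg n)$ verification bound of Belal and Elmasry [4], which they invoke in [5] to exclude time $o(nk)$ in general.

### 4.2 Perspectives

Theorem 1 takes the worst case over all weights with a given signature, and its hard instances rely on very close ties. It does not give instance optimality in the sense of Afshani, Barbay and Chan [1], where the multiset of weights is fixed and only its order varies. Such a result would have to account for the numerical slack of each competing code.

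Three other questions remain. The stored brackets may take more than linear space, and we do not know how to avoid this within the same time bound. The lower bound says nothing about integer weights on a word RAM, where sorting can beat $n\lg n$ [7]. Finally, we have treated only binary codes with no limit on their lengths.
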